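\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,braket,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\FF}{\mathbb{F}_2}
\newcommand{\Ang}{\mathbb{A}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\E}{\mathrm{e}}
\newcommand{\I}{\mathrm{i}}
\newcommand{\nf}{\mathfrak{n}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\Hg}{\mathtt{H}}
\newcommand{\Pg}{\mathtt{P}}
\newcommand{\Tg}{\mathtt{T}}
\newcommand{\Zg}{\mathtt{Z}}
\newcommand{\CZ}{\mathtt{CZ}}
\DeclareMathOperator{\Tr}{Tr}

\title[A threshold theorem for white noise]{A Threshold Theorem for White Noise in Quantum Circuits and Quantum Neural Networks}
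\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Error bounds for noisy quantum neural networks often assume that the noise is white: the output law mixes the ideal law, with weight~$\alpha$, and the uniform law. We show that this can be enforced by a fault-tolerant compilation. Every Clifford$+\Tg$ circuit has a polynomial-size implementation, in which only the angles of one-qubit phase gates are randomised, with three properties. Under any noise that does not depend on these angles, however strong or correlated, the law of the entire output is exactly white, with a measurable~$\alpha$ common to all circuits with the same layout. If the noise at each phase gate depends on its angle, coherently or not, the same holds up to a prescribed error~$\eta$, provided this dependence stays a fixed distance below its maximal value. Under local noise below a constant threshold, $\alpha\geqslant1-\eta$. The size is polylogarithmic in~$1/\eta$; we use fresh qubits, mid-circuit measurements, and perfect classical randomness and processing. We deduce verification from a single run and a universal approximation theorem with error bars computed from the data. Real inputs are digitised, and we prove that if they instead enter the angles affinely with bounded weights, then whitening $k$ output bits takes a number of gates exponential in~$k$.
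\end{abstract}

\maketitle
\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

A noisy quantum computer is most useful when one knows how its output is distorted. The simplest distortion is global depolarising noise, or \emph{white noise}, under which a $k$-bit output with ideal law~$p$ has law $\alpha p+(1-\alpha)2^{-k}$. One number then describes all the damage. This hypothesis underlies error mitigation by rescaling~\cite{Urbanek,Vovrosh}, but the noise of a real processor has no reason to satisfy it.

Gonon, Jacquier and Mordarski~\cite{GJM} show what the hypothesis is worth for quantum neural networks (QNNs). For general noise, their approximation bound has an infidelity term that does not decrease with the size of the network. For white noise, an affine correction restores the noiseless bound of~\cite{GJ}. They also observe that, for their particular circuit, gate-by-gate depolarising noise contracts the output exactly as white noise would. This observation is tied to one architecture and one channel, and its factor~$\alpha$ decays exponentially in the number of gates. In their experiment, moreover, the contraction is $0.49$ where calibration predicts $0.86$, so a large part of the noise is of unknown origin. They list non-unital noise, other architectures and fault tolerance as open directions.

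The threshold theorem~\cite{AB,AGP} removes the exponential decay, but only for weak local noise. It says nothing when this assumption fails, as it does during chip-wide error bursts~\cite{McEwen}. One would like both kinds of guarantee from the same circuit:

\begin{center}
\textit{Can every circuit be compiled so that weak local noise is corrected,\\ while noise of any other strength or structure comes out white?}
\end{center}

Several partial answers are known. Random circuits turn weak local noise into approximately white noise~\cite{DHB}. Twirling by a unitary $2$-design makes a channel exactly depolarising~\cite{ABW}, if the twirling gates are perfect. Randomised compiling~\cite{WE} needs only one-qubit random gates, but produces general Pauli noise. Coherent Pauli checks and their extensions~\cite{CPC,MJ,SCV} detect the errors that break a symmetry of the circuit, and such symmetries become scarce as non-Clifford gates are added. Spacetime noise inversion~\cite{SNI} gives unbiased expectation values under correlated noise, given a sampler of the errors and their total rate.

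Arbitrary noise is the subject of verified quantum computation~\cite{ABEM,FK}, in which a secret random key exposes deviations with high probability; it suffices to trust one-qubit gates~\cite{KLMO24}. Combining verification with fault tolerance is delicate, because both gate noise and error syndromes can reveal the key. Kapourniotis, Leichtle, Music and Ollivier~\cite{KLMO25} achieved it, with negligible error, when each operation reveals its parameter with a small probability. They left open the case of coherent leaks, in which every operation reveals a little. To our knowledge, no earlier construction of polynomial size makes the output law of a general circuit exactly white under arbitrary key-independent noise.

\paragraph{Contributions.}
We answer the question for Clifford$+\Tg$ circuits. In the compiled circuit the key affects only the angles of one-qubit phase gates. We measure how the noise at such a gate depends on its angle by a number $\delta\in[0,1]$ (Definition~\ref{def:device}).
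\begin{enumerate}
\item[(i)] \emph{Exactly white noise with a threshold} (Theorem~\ref{thm:main}(i) and~(iii)). If $\delta=0$, the law of the whole output is exactly white. The overhead is polynomial in the number of output bits, and $\alpha\geqslant1-\eta$ under local noise below a constant threshold.
\item[(ii)] \emph{Angle-dependent noise} (Theorem~\ref{thm:main}(ii)). For any fixed $\delta_*<1$, the output is within~$\eta$ of white whenever $\delta\leqslant\delta_*$. This includes coherent leaks, and yields fault-tolerant verification from one run (Corollary~\ref{cor:verify}).
\item[(iii)] \emph{Universal approximation} (Theorem~\ref{thm:uat}). The noiseless bound of~\cite{GJ} holds after division by~$\alpha$, up to a term of order $\eta/|\alpha|$, whenever $\delta\leqslant\delta_*$ and $\alpha\neq0$. The shots provide their own error bar, even if the noise drifts.
\item[(iv)] \emph{Inputs must be digitised} (Proposition~\ref{prop:analog}). If a real input enters the angles affinely with bounded weights, exact whitening of $k$ bits requires $\Omega(2^{k/2})$ phase gates.
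\end{enumerate}

\noindent\textbf{Scope and limitations.}
The key is drawn and used by a perfect classical computer, and the hardware has access to it only through the phase gates. The threshold statement needs fresh qubits, mid-circuit measurements and classical control. No positive lower bound on~$\alpha$ is possible for arbitrary noise. The results are asymptotic, and the constants are not suited to present hardware. Our model differs from the prepare-and-send model of~\cite{KLMO25}, and we make no claim about composable security.\\

\noindent\textbf{Outline.}
Section~\ref{sec:setting} sets up the model and states the main theorem. Section~\ref{sec:white} constructs a circuit with exactly white output. Section~\ref{sec:ft} makes it fault-tolerant without losing exactness, and treats angle dependence. Section~\ref{sec:apps} contains the applications and the lower bound.

\paragraph{Main result at a glance.}
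Let $p_\theta$ be the ideal law of the $k$-bit output of a circuit with parameters~$\theta$. On every device with $\delta=0$, the output~$Z$ of the compiled circuit satisfies
\[
\PP(Z=\zeta)=\underbrace{\alpha\,p_\theta(\zeta)}_{\text{ideal}}+\underbrace{(1-\alpha)2^{-k}}_{\text{white}}
\qquad\text{for all }\theta\text{ and }\zeta,
\]
where $\alpha$ does not depend on~$\theta$, and $\alpha\geqslant1-\eta$ if the noise is also local and below threshold. The circuit runs $2^k$ randomly shifted versions of its Feynman path sum in superposition. Whichever path the noisy hardware follows, averaging over the shift turns it into the complete ideal sum. Two lemmas on vectors with entries in $\{-1,0,1\}$ show that this identity survives decomposition into elementary gates and encoding in a concatenated code.

\section{Circuits, noise and the main theorem}\label{sec:setting}

\subsection{Notations and background}

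Angles are taken modulo~$2\pi$, and $\Ang$ is the group of the eight multiples of~$\pi/4$. The phase gate is $\Pg(\varphi):=\mathrm{diag}(1,\E^{\I\varphi})$. Bits are read as the integers $0$ and~$1$ when they multiply an angle or an integer. Dot products of binary vectors are taken modulo~$2$. The diamond norm $\|\cdot\|_\diamond$ is normalised so that channels have norm one.

A \emph{layout} consists of $\nf$ qubits prepared in~$\ket{+}$, a sequence of Hadamard gates~$\Hg$ and controlled-$\Zg$ gates~$\CZ$, and a final measurement in the computational basis. Its size~$G$ is $\nf$ plus the number of gates. The Hadamard gates cut the wires into \emph{segments}. Let $V$ be the set of segments, $M:=|V|$, and let $O\subseteq V$ contain the last segment of each wire. Given $\theta\in\Ang^V$, we place one gate $\Pg(\theta_u)$ on each segment~$u$. Every Clifford$+\Tg$ circuit can be written in this way.

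Each gate $\Hg$ or $\CZ$ joins two distinct segments $u,u'$. For $w\in\FF^V$, let $q(w)\in\FF$ be the sum of $w_uw_{u'}$ over these gates, and let $\Gamma$ be the binary matrix for which $q(v\oplus r)=q(v)\oplus v\cdot\Gamma r\oplus q(r)$. Inserting the computational basis on every segment gives the path-sum formula (see~\cite{Dawson}) for the law of the measured string $z\in\FF^{O}$:
\begin{equation}\label{eq:pathsum}
P_\theta(z)=2^{-M}\Bigl|\sum_{w\in\FF^V:\,w_O=z}\E^{\I S_\theta(w)}\Bigr|^2,
\qquad
S_\theta(w):=\pi q(w)+\sum_{u\in V}\theta_uw_u .
\end{equation}
We write $\EE_\theta[g]:=\sum_zP_\theta(z)g(z)$. The output of the circuit is $o(z)$, for a fixed, efficiently computable map $o:\FF^O\to\FF^k$, and $p_\theta$ denotes its law.

\subsection{The noise model}

A \emph{physical circuit} is a fixed schedule of locations. These are \emph{Clifford operations} (preparations, Clifford gates, idle steps and measurements, possibly controlled by earlier outcomes) and $J$ \emph{slots}. Slot~$j$ is a gate $\Pg(\varphi_j)$, executed exactly once, whose angle $\varphi_j\in\Ang$ is set before the run. The circuit returns a classical record~$Y$.

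\begin{definition}\label{def:device}
A \emph{device} for a physical circuit consists of a state~$\rho$ on a finite-dimensional Hilbert space, channels $\Psi_{j,\varphi}$ on this space for $j\leqslant J$ and $\varphi\in\Ang$, and a POVM $(E_Y)$. Its record has law
\begin{equation}\label{eq:device}
Q(Y\,|\,\varphi_1,\dots,\varphi_J)=\Tr\bigl[E_Y\,\Psi_{J,\varphi_J}\circ\dots\circ\Psi_{1,\varphi_1}(\rho)\bigr].
\end{equation}
Its \emph{angle dependence} is
\begin{equation}\label{eq:delta}
\delta:=\max_{j\leqslant J}\ \min_{\Lambda_{-1},\Lambda_0,\Lambda_1}\ \max_{\varphi\in\Ang}\
\Bigl\|\Psi_{j,\varphi}-\sum_{\omega=-1}^{1}\E^{\I\omega\varphi}\Lambda_\omega\Bigr\|_\diamond ,
\end{equation}
where the $\Lambda_\omega$ range over all linear maps on operators.
\end{definition}

The Hilbert space contains the qubits, the classical control and an environment of any size. The Clifford operations and their noise are absorbed into $\rho$, $\Psi_{j,\varphi}$ and~$E_Y$, and need not resemble the intended operations at all.

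\begin{remark}[Meaning of $\delta$]
Conjugation by $\Pg(\varphi)$ has the form $\sum_{|\omega|\leqslant1}\E^{\I\omega\varphi}\Lambda_\omega$. Hence $\delta=0$ if each slot is preceded and followed by arbitrary channels that do not depend on the angles. These channels may be non-unital or coherent, may act on all qubits at once, and may share a quantum memory. If each slot is within diamond distance~$\varepsilon$ of such an operation, then $\delta\leqslant\varepsilon$; this covers over-rotations and coherent leaks into the environment. If each slot discloses its angle to the environment with probability~$\lambda$, then $\delta\leqslant\lambda$. Taking $\Lambda_\omega=0$ shows that every device has $\delta\leqslant1$.
\end{remark}

A device is \emph{$\varepsilon$-local} if it is obtained by replacing each location with a channel on the same qubits, within diamond distance~$\varepsilon$ of the ideal one, and its classical control is perfect. At a slot, this channel may depend on the angle.

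\subsection{The main theorem}

\begin{theorem}[Threshold theorem for white noise]\label{thm:main}
Fix $\delta_*\in[0,1)$. There are constants $\varepsilon_0,C>0$, depending only on~$\delta_*$, with the following property. For every layout of size~$G$ on $\nf$ qubits, every $k$-bit output map and every $\eta\in(0,\frac12)$, there is a physical circuit with at most
\[
C(\nf+k)\,G\,k^3\log_2^{C}(Gk/\eta)
\]
locations, and a randomised polynomial-time classical procedure which sets its angles given~$\theta$, and turns its record into an output $Z\in\FF^k$ and a decision to accept or reject. For every device there is a number $\alpha\in[-\frac{1}{2^k-1},1]$ such that, for all $\theta\in\Ang^V$:
\begin{enumerate}
\item[(i)] if $\delta=0$, then for all $\zeta\in\FF^k$,
\begin{equation}\label{eq:white}
\PP(Z=\zeta)=\alpha\,p_\theta(\zeta)+\frac{1-\alpha}{2^k}
\qquad\text{and}\qquad
\PP(\mathrm{accept})=\alpha+\frac{1-\alpha}{2^k};
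\end{equation}
\item[(ii)] if $\delta\leqslant\delta_*$, the first identity holds up to~$\eta$ in total variation, and the second up to~$\eta$;
\item[(iii)] if the device is $\varepsilon_0$-local, then $\alpha\geqslant1-\eta$, and the law of~$Z$ is within~$\eta$ of~$p_\theta$ in total variation.
\end{enumerate}
\end{theorem}

No run is discarded in~\eqref{eq:white}, and the acceptance frequency estimates~$\alpha$. As for the depolarising channel, a slightly negative~$\alpha$ still gives a probability law.

\section{From arbitrary noise to white noise}\label{sec:white}

\subsection{A superposition of shifted path sums}\label{sec:shift}

We add $k$ control qubits, prepared in~$\ket{+}$ and measured in the Hadamard basis. For each value $c\in\FF^k$ of this register, the circuit is run in a different random Pauli frame. This combines randomised compiling~\cite{WE} with the use of control qubits in coherent Pauli checks~\cite{CPC}.

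Let $\mathcal H$ be the additive group of angle-valued functions on~$\FF^k$ generated by $\frac\pi2c_i$ and $\pi c_ic_j$. The \emph{key} consists of the following independent, uniformly distributed objects:
\begin{itemize}
\item an affine function $r_u:\FF^k\to\FF$ for each $u\notin O$, and a constant function~$r_u$ for each $u\in O$;
\item an affine function $\ell_u(c)=\lambda_u\cdot c\oplus\lambda_u^0$ for each $u\in O$ (we set $\ell_u:=0$ for $u\notin O$);
\item a vector $t\in\FF^k$;
\item a family $(h_u)\in\mathcal H^V$ subject to $\sum_uh_u=0$.
\end{itemize}
Write $r(c):=(r_u(c))_{u\in V}$ and $\ell(c):=(\ell_u(c))_{u\in O}$, and fix a segment~$u_0$. We replace $\Pg(\theta_u)$ with the diagonal gate $\ket{c,b}\mapsto\E^{\I\phi_u(c,b)}\ket{c,b}$ on the controls and the qubit of segment~$u$, where
\begin{equation}\label{eq:phi}
\begin{split}
\phi_u(c,b):={}&\theta_u\bigl(b\oplus r_u(c)\bigr)+\pi b\bigl((\Gamma r(c))_u\oplus\ell_u(c)\bigr)+h_u(c)\\
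&+\mathbf 1_{\{u=u_0\}}\,\pi\bigl(q(r(c))\oplus t\cdot c\bigr).
\end{split}
\end{equation}
By the definition of~$\Gamma$, for all $c\in\FF^k$ and $v\in\FF^V$,
\begin{equation}\label{eq:shift}
\pi q(v)+\sum_{u\in V}\phi_u(c,v_u)=S_\theta\bigl(v\oplus r(c)\bigr)+\pi\,\ell(c)\cdot v_O+\pi\,t\cdot c .
\end{equation}
The record is $Y=(y,\sigma)$, with $y$ from the original qubits and $\sigma$ from the controls. We decode it as
\begin{equation}\label{eq:decode}
z:=y\oplus r_O,\qquad s:=\sigma\oplus t\oplus\bigoplus_{u\in O}y_u\lambda_u .
\end{equation}
If $s=0$, we accept and set $Z:=o(z)$. Otherwise we reject and draw~$Z$ uniformly from $\FF^k\setminus\{o(z)\}$.

\begin{lemma}\label{lem:ideal}
Without noise, and for every key, $s=0$ and $z$ has law~$P_\theta$.
\end{lemma}
\begin{proof}
By~\eqref{eq:shift} and the substitution $w=v\oplus r(c)$, the amplitude of $\ket{c,y}$ before the measurements is
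\[
2^{-(k+M)/2}(-1)^{\ell(c)\cdot y\oplus t\cdot c}\sum_{w:\,w_O=y\oplus r_O}\E^{\I S_\theta(w)} .
\]
The sum does not depend on~$c$. Hence $z$ has law~\eqref{eq:pathsum}, and, given~$y$, the controls are in the Hadamard basis state labelled $t\oplus\bigoplus_uy_u\lambda_u$.
\end{proof}

We first treat hardware that uses each diagonal gate once, as a black box. Call a complex-valued function $Q(Y\,|\,\phi)$ \emph{single-query} if, for each~$Y$, it is a fixed linear combination of the monomials
\begin{equation}\label{eq:monomial}
\prod_{u\in V}\E^{\I\left(\phi_u(c_u,v_u)-\phi_u(c'_u,v'_u)\right)},
\qquad c_u,c'_u\in\FF^k,\quad v_u,v_u'\in\FF .
\end{equation}
For a function~$F$ of the key and the record, let $\EE_Q[F]$ be the average over the key of $\sum_YQ(Y\,|\,\phi)F$. Finally, define
\begin{equation}\label{eq:chi}
\chi(s):=\frac1{2^k-1}\sum_{A\in\FF^k\setminus\{0\}}(-1)^{A\cdot s}
=\begin{cases}1,&s=0,\\ -\frac1{2^k-1},&s\neq0.\end{cases}
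\end{equation}

\begin{proposition}\label{prop:shift}
For every single-query~$Q$ there is a number~$\alpha_Q$ such that
$\EE_Q[\chi(s)g(z)]=\alpha_Q\,\EE_\theta[g]$ for all $\theta\in\Ang^V$ and all functions~$g$.
\end{proposition}

\begin{proof}
Fix $A\neq0$, a string~$z_0$, a record $(y,\sigma)$ and a monomial~\eqref{eq:monomial}. Let $T$ be the average over the key of the monomial times $(-1)^{A\cdot s}\mathbf 1_{\{z=z_0\}}$. By linearity, it suffices to show that $T$ equals $P_\theta(z_0)$ times a factor independent of $\theta$ and~$z_0$. We average over the four parts of the key in turn.

\emph{The vector $t$.} It appears only in the factor $(-1)^{t\cdot(A\oplus c_{u_0}\oplus c'_{u_0})}$. Thus $T=0$ unless $c:=c_{u_0}$ and $c':=c'_{u_0}$ satisfy $c\oplus c'=A$. In particular $c\neq c'$.

\emph{The family $(h_u)$.} It appears only in $\prod_u\gamma_u(h_u)$, where $\gamma_u(h):=\E^{\I(h(c_u)-h(c'_u))}$ is a character of~$\mathcal H$. The average over families with sum zero vanishes unless $\gamma_u=\gamma_{u_0}$ for all~$u$. Evaluating this equality at the $i$th generator $\frac\pi2c_i$ gives $c_{u,i}-c'_{u,i}=c_i-c_i'$ as integers. So $c_u\oplus c_u'=A$, and $c_{u,i}=c_i$ whenever $A_i=1$. Fix one such~$i$. If $A_j=0$, evaluating at $\pi c_ic_j$ gives $(-1)^{c_{u,j}}=(-1)^{c_j}$. Thus $T=0$ unless $(c_u,c'_u)=(c,c')$ for every~$u$.

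\emph{The functions $\ell_u$.} We may now apply~\eqref{eq:shift} to $(c,v)$ and to $(c',v')$. Since $A\cdot s=A\cdot\sigma\oplus A\cdot t\oplus(\ell(c)\oplus\ell(c'))\cdot y$, the quantity being averaged is
\[
\pm\,(-1)^{\ell(c)\cdot(v_O\oplus y)\oplus\ell(c')\cdot(v'_O\oplus y)}\;
\E^{\I S_\theta(v\oplus r(c))}\,\E^{-\I S_\theta(v'\oplus r(c'))}\;\mathbf 1_{\{y\oplus r_O=z_0\}},
\]
where the sign is $(-1)^{A\cdot\sigma\oplus q(v)\oplus q(v')}$. A uniform affine function takes independent uniform values at two distinct points. Thus $T=0$ unless $v_O=v'_O=y$.

\emph{The functions $r_u$.} The event $r_O=y\oplus z_0$ has probability~$2^{-\nf}$. On this event, $v\oplus r(c)$ and $v'\oplus r(c')$ are independent and uniform on $\{w:w_O=z_0\}$, again because $c\neq c'$. By~\eqref{eq:pathsum},
\[
T=\pm\,2^{-\nf}\Bigl|2^{\nf-M}\sum_{w:\,w_O=z_0}\E^{\I S_\theta(w)}\Bigr|^2=\pm\,2^{\nf-M}P_\theta(z_0).
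\]
Neither the sign nor any of the conditions above involves $\theta$ or~$z_0$.
\end{proof}

\subsection{Implementing a diagonal gate as a single query}\label{sec:query}

The gates~\eqref{eq:phi} act on $m:=k+1$ qubits. They must be built from elementary gates, with noise in between. We now do this so that the single-query form is preserved.

A function of angles $\varphi_1,\varphi_2,\ldots\in\Ang$ is a linear combination of characters $\E^{\I\sum_jd_j\varphi_j}$ with $d_j\in\ZZ/8\ZZ$. It has \emph{degree one} in~$\varphi_j$ if only $d_j\in\{-1,0,1\}$ occur. When $\delta=0$, the law~\eqref{eq:device} has degree one in every angle, as in the Fourier description of QNNs~\cite{Schuld}.

For $x\in\FF^m$ and $I\subseteq\{1,\dots,m\}$, write $x_I:=\bigoplus_{i\in I}x_i$. Let $\mathcal I$ be the family of sets of size one, two or three. Let $\mathcal C$ be the group of functions
\begin{equation}\label{eq:cubic}
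\phi(x)=\mathrm{const}+\sum_{I\in\mathcal I}a_I\,x_I,\qquad a_I\in\Ang .
\end{equation}
Up to a global phase, the gate $\E^{\I\phi(x)}$ is implemented with one slot for each $I\in\mathcal I$: compute~$x_I$ with at most two CNOTs, apply $\Pg(a_I)$, and uncompute. The next lemma is standard for phase polynomials (see~\cite{AM}).

\begin{lemma}\label{lem:cubic}
Each function~\eqref{eq:phi} belongs to~$\mathcal C$, and coefficients~$a_I$ for it can be computed in polynomial time.
\end{lemma}
\begin{proof}
For every set~$K$ we have $x_K=\sum_{\emptyset\neq I\subseteq K}(-2)^{|I|-1}\prod_{i\in I}x_i$. The terms with $|I|\geqslant4$ vanish modulo~$8$. By M\"obius inversion of the same identity, each remaining term is an integer combination of the parities $x_{I'}$ with $I'\subseteq I$. Hence $\frac\pi4f\in\mathcal C$ for every affine Boolean function~$f$. For two such functions, $\pi fg=\frac\pi2(f+g-(f\oplus g))\in\mathcal C$. The function~\eqref{eq:phi} is a sum of polynomially many terms of these two kinds.
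\end{proof}

We randomise the coefficients. For each set~$K$ of size two or three, draw an independent uniform multiple of $2\pi/2^{|K|-1}$, and add it to~$a_I$ for every non-empty $I\subseteq K$. This leaves~$\phi$ unchanged, because
\begin{equation}\label{eq:relation}
\sum_{\emptyset\neq I\subseteq K}x_I\in\{0,2^{|K|-1}\}\qquad\text{for all }x .
\end{equation}

\begin{lemma}\label{lem:query}
Let $d\in\{-1,0,1\}^{\mathcal I}$, and let $(a_I)$ be randomised coefficients of $\phi\in\mathcal C$. Either $\EE[\E^{\I\sum_Id_Ia_I}]=0$ for all~$\phi$, or there are $x,x'\in\FF^m$, depending only on~$d$, such that $\EE[\E^{\I\sum_Id_Ia_I}]=\E^{\I(\phi(x)-\phi(x'))}$ for all~$\phi$.
\end{lemma}

\begin{proof}
The expectation vanishes unless
\begin{equation}\label{eq:congruence}
\sum_{\emptyset\neq I\subseteq K}d_I\equiv0\pmod{2^{|K|-1}}\qquad\text{whenever }|K|\in\{2,3\}.
\end{equation}
Assume~\eqref{eq:congruence}. It suffices to find $x,x'$ with $d_I=x_I-x'_I$ for all $I\in\mathcal I$. Define $e\in\FF^m$ by $e_i:=|d_{\{i\}}|$, and call~$I$ \emph{odd} if $e_I=1$. Reducing~\eqref{eq:congruence} modulo~$2$, first for pairs and then for triples, shows that $d_I\neq0$ exactly when $I$ is odd. If $e=0$, take $x=x'$.

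Otherwise fix~$i$ with $e_i=1$. For any~$x$, put $x':=x\oplus e$ and $d^x_I:=x_I-x_I'$. Then $d_I^x=2x_I-1$ on odd sets and $d^x_I=0$ on the others, and $d^x$ satisfies~\eqref{eq:congruence} by~\eqref{eq:relation}. Choose the $x_j$ with $e_j=1$ so that $d^x$ and~$d$ agree on~$\{j\}$. Then choose the $x_l$ with $e_l=0$ so that they agree on $\{i,l\}$.

A triple on which $e$ does not vanish has exactly four odd subsets. The four corresponding signs sum to $0$ modulo~$4$, so any three determine the fourth. Apply this to $\{i,j,l\}$ with $j\neq i$, $e_j=1$ and $e_l=0$, whose odd subsets are $\{i\}$, $\{j\}$, $\{i,l\}$ and $\{j,l\}$. It follows that $d^x$ and~$d$ agree on all odd pairs. Applying it to an odd triple, whose other odd subsets are smaller, shows that they agree there too.
\end{proof}

Implement every gate~\eqref{eq:phi} in this way, with independent randomisations, and run the gates one at a time. We call the result the \emph{unencoded circuit}. It has $J_0=O(Gk^3)$ slots and $G_0=O((\nf+k)Gk^3)$ locations. Applying Lemma~\ref{lem:query} to each segment gives the following.

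\begin{corollary}\label{cor:query}
If $Q(Y\,|\,a)$ has degree one in each of the $J_0$ slot angles, then its average over the randomisation of the coefficients is single-query.
\end{corollary}

\section{Fault tolerance and angle-dependent noise}\label{sec:ft}

Encoding replaces one slot with many. If these all carry the same angle, faulty hardware can use that angle several times, and the degree-one property is lost. A related leak is identified in~\cite{KLMO25}. We construct an encoded phase gate that keeps degree one exactly, whatever the number of faults.

\subsection{An encoded phase gate of degree one}

We use the $[[31,1,3]]$ quantum Reed--Muller code~\cite{LC}. Its qubits are indexed by $p\in\FF^5\setminus\{0\}$, and its basis states are
\[
\ket{\overline b}\propto\sum_{x\in\FF^5}\ket{(b\oplus x\cdot p)_{p\neq0}},\qquad b\in\FF .
\]
For $\varphi\in\Ang$, a \emph{random layer} with angle~$\varphi$ applies $\Pg(\psi_p)$ to each qubit~$p$, where
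\begin{equation}\label{eq:layer}
\psi_p:=-\varphi+\sum_{\xi\in\FF^5\setminus\{0\}}\tau_\xi\,(\xi\cdot p)
\end{equation}
and the $\tau_\xi$ are independent and uniform in~$\Ang$.

\begin{lemma}\label{lem:RM}
Every realisation of a random layer acts as $\Pg(\varphi)$ on the code. For each $d\in\ZZ^{31}$, the function $\varphi\mapsto\EE[\E^{\I\sum_pd_p\psi_p}]$ is either zero or a character $\E^{\I\omega\varphi}$. If $d\in\{-1,0,1\}^{31}$, one may take $\omega\in\{-1,0,1\}$.
\end{lemma}

\begin{proof}
The strings in $\ket{\overline0}$ have weight $0$ or~$16$, and those in $\ket{\overline1}$ have weight $15$ or~$31$. The term $-\varphi$ in~\eqref{eq:layer} therefore multiplies $\ket{\overline b}$ by~$\E^{\I b\varphi}$. Each of these strings has $0$, $8$ or~$16$ ones in the set $\{p:\xi\cdot p=1\}$, so the other terms act trivially.

The expectation vanishes unless
\begin{equation}\label{eq:mod8}
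\sum_{p\neq0}d_p\,(\xi\cdot p)\equiv0\pmod 8\qquad\text{for all }\xi .
\end{equation}
In that case it equals $\E^{\I\omega\varphi}$, where we choose the integer $\omega\in[-8,8]$ so that $\omega\equiv-\sum_{p\neq0}d_p$ modulo~$16$.

Suppose that \eqref{eq:mod8} holds and that $|d_p|\leqslant1$ for all $p\neq0$. Extend $d$ to~$\FF^5$ by $d_0:=\omega$. Its Walsh transform is
\[
\sum_{p\in\FF^5}d_p(-1)^{\xi\cdot p}=\Bigl(\omega+\sum_{p\neq0}d_p\Bigr)-2\sum_{p\neq0}d_p\,(\xi\cdot p)=:16\,\nu_\xi ,
\]
and the $\nu_\xi$ are integers. Inversion gives $d_p=\frac12\sum_\xi\nu_\xi(-1)^{\xi\cdot p}$. Taking $p=0$ and using Parseval's identity,
\begin{equation}\label{eq:parseval}
2|\omega|=\Bigl|\sum_\xi\nu_\xi\Bigr|\leqslant\sum_\xi\nu_\xi^2=\frac18\sum_{p\in\FF^5}d_p^2\leqslant\frac{\omega^2+31}{8}.
\end{equation}
Hence $|\omega|(16-|\omega|)\leqslant31$, which forces $|\omega|\leqslant2$. If $|\omega|=2$, then \eqref{eq:parseval} gives $|\sum_\xi\nu_\xi|=\sum_\xi\nu_\xi^2=4$. So exactly four of the $\nu_\xi$ are non-zero, and they are all $1$ or all~$-1$. Some $p\neq0$ in~$\FF^5$ is orthogonal to these four vectors~$\xi$. Then $|d_p|=2$, a contradiction.
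\end{proof}

To handle angle dependence we also split angles into random shares, as is done against stochastic leaks in~\cite{KLMO25}.

\begin{lemma}\label{lem:split}
Let $(\varphi_1,\dots,\varphi_\kappa)$ be uniform in~$\Ang^\kappa$ subject to $\sum_i\varphi_i=\varphi$. Then $\EE[\E^{\I\sum_id_i\varphi_i}]$ equals $\E^{\I d_1\varphi}$ if all the $d_i$ agree modulo~$8$, and is zero otherwise. In particular, it has degree one in~$\varphi$ as soon as one of the $d_i$ lies in $\{-1,0,1\}$.
\end{lemma}
\begin{proof}
We have $\sum_id_i\varphi_i=d_1\varphi+\sum_{i\geqslant2}(d_i-d_1)\varphi_i$, and $\varphi_2,\dots,\varphi_\kappa$ are independent and uniform.
\end{proof}

The \emph{slot gadget} splits its angle into two shares and applies an independent random layer for each. It contains $62$ slots.

\subsection{Concatenation}

Every stabiliser code of distance three has fault-tolerant gadgets for error correction and for Clifford operations that consist of Clifford operations only~\cite[Section~4]{Gottesman}. Fix such gadgets for the $31$-qubit code. All corrections are applied as gates, so no angle depends on a measurement outcome. One level of encoding replaces each location with its gadget and inserts error correction between gadgets. We use the threshold theorem in the following form.

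\begin{theorem}[\cite{AB}, {\cite[Section~11]{AGP}}]\label{thm:threshold}
There are constants $\varepsilon_1>0$ and $c_1\geqslant1$ such that $L$ levels of encoding turn a circuit with $G_0$ locations into one with at most $c_1^LG_0$ locations. For every realisation of the slot gadgets, and on every $\varepsilon_1$-local device, the law of the record decoded from the code blocks is within $c_1G_02^{-2^L}$ of the noiseless law in total variation.
\end{theorem}

The cited proofs require that a gate gadget implement the right logical gate, and that a single fault or incoming error leave at most one error in the block. The slot gadget does so by Lemma~\ref{lem:RM}, since it acts on each qubit separately. An $\varepsilon$-local device has local noise of strength at most~$\sqrt\varepsilon$ in the sense of~\cite{AGP}, by continuity of the Stinespring dilation~\cite{KSW}.

Fix an integer $\kappa\geqslant1$ with $\delta_*^\kappa\leqslant2^{-11}$. The \emph{final circuit} is obtained by encoding the unencoded circuit $L$ times, and then splitting each resulting slot into $\kappa$ consecutive slots as in Lemma~\ref{lem:split}. The other locations are padded with idle steps, so that each time step becomes $\kappa$ steps.

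The slots form $J_0$ trees. The roots, at level~$L$, are the slots of the unencoded circuit. A slot at level $l\geqslant1$ has two layers of $31$ children at level $l-1$. A slot at level~$0$ has $\kappa$ children, which are the slots of the final circuit; we call these the \emph{leaves}.

\begin{proposition}\label{prop:leak}
Suppose that $\eta':=J_02^{-2^L}\leqslant1$, and consider a device for the final circuit with $\delta\leqslant\delta_*$. Let $\overline Q(Y\,|\,a)$ be the law of its record given the root angles~$a$. Then $\overline Q=Q_1+Q_2$, where $Q_1$ has degree one in every root angle and
\[
\sum_Y|Q_2(Y\,|\,a)|\leqslant\eta'\qquad\text{for all }a .
\]
If $\delta=0$, then $Q_2=0$.
\end{proposition}

\begin{proof}
We adapt the fault-path expansion of~\cite{AGP}. Write $\Psi_{j,\varphi}=D_{j,\varphi}+\Delta_{j,\varphi}$, where $D_{j,\varphi}$ is a minimising sum in~\eqref{eq:delta}, so that $\|\Delta_{j,\varphi}\|_\diamond\leqslant\delta$. Expanding~\eqref{eq:device} gives $Q=\sum_BQ_B$. Here $B$ ranges over sets of leaves, and $Q_B$ uses $\Delta$ at the leaves in~$B$ and $D$ at the others. The function~$Q_B$ has degree one in every leaf angle outside~$B$. For any set~$H$ of leaves, $\sum_{B\supseteq H}Q_B$ uses $\Delta$ on~$H$ and the channels~$\Psi$ elsewhere. Therefore, for all leaf angles,
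\begin{equation}\label{eq:faultpath}
\sum_Y\Bigl|\sum_{B\supseteq H}Q_B(Y\,|\,\varphi)\Bigr|\leqslant\delta^{|H|}.
\end{equation}

Given~$B$, call a slot at level~$0$ \emph{exposed} if all its leaves lie in~$B$. Call a slot at a higher level exposed if each of its two layers contains an exposed slot. Call~$B$ \emph{safe} if no root is exposed. Let $Q_1$ and $Q_2$ be the sums of $\EE[Q_B\,|\,a]$ over the safe and the unsafe sets respectively.

\emph{Safe sets.} Take a character occurring in~$Q_B$ and average it one level at a time, starting from the leaves. Different slots use independent randomness. So, by Lemmas~\ref{lem:RM} and~\ref{lem:split}, the result at each level is zero or a character of the angles at that level. We claim that its frequency at every unexposed slot lies in $\{-1,0,1\}$. At level~$0$ this is Lemma~\ref{lem:split}. An unexposed slot at a higher level has a layer with no exposed slot. By induction and Lemma~\ref{lem:RM}, the share belonging to this layer has frequency in $\{-1,0,1\}$, and Lemma~\ref{lem:split} proves the claim. Hence $Q_1$ has degree one in every root angle. If $\delta=0$, only the safe set $B=\emptyset$ contributes.

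\emph{Unsafe sets.} Every function~$F$ of~$B$ has a unique expansion $F(B)=\sum_{H\subseteq B}F_H$. Put $\|F\|:=\sum_H|F_H|\,\delta^{|H|}$. By~\eqref{eq:faultpath},
\[
\sum_Y\Bigl|\sum_BF(B)\,Q_B(Y\,|\,\varphi)\Bigr|\leqslant\|F\| .
\]
If $F_1,F_2,\ldots$ depend on disjoint sets of leaves, then
\[
\Bigl\|\prod_iF_i\Bigr\|\leqslant\prod_i\|F_i\|
\qquad\text{and}\qquad
\Bigl\|1-\prod_i(1-F_i)\Bigr\|\leqslant\prod_i\bigl(1+\|F_i\|\bigr)-1 .
\]
Let $\delta_l$ be the norm of the indicator that a given slot at level~$l$ is exposed. Then
\[
\delta_0=\delta^\kappa\leqslant2^{-11},
\qquad
\delta_{l+1}\leqslant\bigl((1+\delta_l)^{31}-1\bigr)^2 .
\]
Since $(1+x)^{31}-1\leqslant32x$ for $0\leqslant x\leqslant2^{-11}$, induction gives $\delta_l\leqslant2^{-10}2^{-2^l}$. The indicator that $B$ is unsafe thus has norm at most $(1+\delta_L)^{J_0}-1\leqslant2J_0\delta_L\leqslant\eta'$. Averaging over the leaf angles gives the bound on~$Q_2$.
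\end{proof}

\subsection{Proof of the main theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $L$ be the least integer with $c_1G_02^{-2^L}\leqslant\eta/2$. Since $J_0\leqslant G_0$, we have $\eta'\leqslant\eta/2$. The final circuit has at most $\kappa c_1^LG_0$ locations, and $c_1^L$ is polylogarithmic in $Gk/\eta$. This gives the size bound. The angles and the decoding~\eqref{eq:decode} are computed in polynomial time.

Given a device, define $\alpha$ as the value of $\EE[\chi(s)]$ at $\theta=0$. By~\eqref{eq:chi}, it lies in the stated interval. We claim that, for all~$\theta$ and~$g$,
\begin{equation}\label{eq:master}
\bigl|\EE[\chi(s)g(z)]-\alpha\,\EE_\theta[g]\bigr|\leqslant
\begin{cases}0,&\text{if }\delta=0,\\ \eta\,\|g\|_\infty,&\text{if }\delta\leqslant\delta_*.\end{cases}
\end{equation}
Indeed, apply Corollary~\ref{cor:query} and Proposition~\ref{prop:shift} to the part~$Q_1$ of Proposition~\ref{prop:leak}. As $|\chi|\leqslant1$, we obtain a number~$\alpha'$, independent of $\theta$ and~$g$, with $|\EE[\chi(s)g(z)]-\alpha'\EE_\theta[g]|\leqslant\eta'\|g\|_\infty$. Taking $\theta=0$ and $g=1$ gives $|\alpha-\alpha'|\leqslant\eta'$. Both errors vanish if $\delta=0$, and \eqref{eq:master} follows.

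By the definition of~$Z$ and by~\eqref{eq:chi}, for every $F\subseteq\FF^k$,
\[
\PP(Z\in F\,|\,s,z)=\frac{|F|}{2^k}+\chi(s)\Bigl(\mathbf 1_{\{o(z)\in F\}}-\frac{|F|}{2^k}\Bigr).
\]
The bracket is a function of~$z$ bounded by one. Also
\begin{equation}\label{eq:accept}
\mathbf 1_{\{s=0\}}=2^{-k}+(1-2^{-k})\chi(s).
\end{equation}
Taking expectations in these two identities and using~\eqref{eq:master} proves (i) and~(ii).

For~(iii), set $\varepsilon_0:=\varepsilon_1/\kappa$. Once all the angles are fixed, an $\varepsilon_0$-local device for the final circuit is an $\varepsilon_1$-local device for the circuit before the last splitting. By Theorem~\ref{thm:threshold} and Lemma~\ref{lem:ideal}, the law of $(s,z)$ is within $\eta/2$ of the law under which $s=0$ and $z\sim P_\theta$. This gives the claim on~$Z$, and $\alpha\geqslant1-2\,\PP(s\neq0)\geqslant1-\eta$.
\end{proof}

\begin{remark}[The case $\delta=1$]
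For this construction, the condition $\delta_*<1$ cannot be dropped. A device that reads every angle can compute the noiseless law of the record and return its most likely value. Then $s=0$ always, so $\alpha=1$, while $z$ is always a mode of~$P_\theta$.
\end{remark}

\begin{remark}[Error bursts]
Suppose that with probability~$1-\beta$ a run sees an $\varepsilon_0$-local device with $\delta=0$, such as weak depolarising or amplitude-damping noise. Suppose that otherwise it sees an arbitrary device with $\delta=0$. Then \eqref{eq:white} holds exactly. Since $\alpha$ is linear in the law of the record, $\alpha\geqslant1-\eta-2\beta$, whatever the size of the circuit.
\end{remark}

\section{Verification and universal approximation}\label{sec:apps}

\subsection{Verification from a single run}

The accepted runs certify the whole string~$z$, even when $k$ is much smaller than~$\nf$.

\begin{corollary}\label{cor:verify}
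On every device with $\delta\leqslant\delta_*$, and for every set~$F$ of strings,
\[
\PP(\mathrm{accept},\ z\in F)\leqslant P_\theta(F)+2^{-k}+\eta .
\]
On every $\varepsilon_0$-local device, the run is accepted with probability at least $1-\eta$.
\end{corollary}
\begin{proof}
Multiply~\eqref{eq:accept} by $\mathbf 1_{\{z\in F\}}$, and use~\eqref{eq:master} and $\alpha\leqslant1$. The second claim was shown in the proof of Theorem~\ref{thm:main}(iii).
\end{proof}

With $k=\lceil\log_2(1/\eta)\rceil$, the size remains polylogarithmic in~$1/\eta$.

\subsection{Quantum neural networks}

Let $\mathcal F_R$ be the set of continuous integrable $f:\RR^d\to\RR$ whose Fourier transform satisfies $L^1[\widehat f]:=\int|\widehat f|\leqslant R$, and let $\mu$ be a probability measure on~$\RR^d$. For $n$ a power of two, the QNN of~\cite{GJ} with $n$ blocks acts on $\log_2(4n)$ qubits. It consists of $O(n)$ CNOTs and one-qubit gates, in positions that depend neither on its parameters~$\vartheta$ nor on the input~$\xx$~\cite[Section~4.1]{GJM}. Its value is $f^R_{n,\vartheta}(\xx)=R\,\EE[(-1)^{o(z)}]$, where $o(z)$ is the parity of two measured bits. By~\cite[Theorem~II.4]{GJ}, for each $f\in\mathcal F_R$ there is~$\vartheta$ with
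\begin{equation}\label{eq:GJ}
\|f-f^R_{n,\vartheta}\|_{L^2(\mu)}\leqslant\frac{L^1[\widehat f]}{\sqrt n}.
\end{equation}
Explicit bounds on $L^1[\widehat f]$ for option prices are given in~\cite[Section~2]{GJM}.

\begin{theorem}[Universal approximation under unknown noise]\label{thm:uat}
Fix $\delta_*<1$, let $n$ be a power of two and let $\eta\in(0,\frac12)$. There is a physical circuit with $n\operatorname{polylog}(n/\eta)$ locations and one output bit~$Z$ with the following property. For each $f\in\mathcal F_R$, with $\vartheta$ as in~\eqref{eq:GJ}, its random angles can be set from $(\vartheta,\xx)$, without any knowledge of the device, so that:
\begin{enumerate}
\item[(i)] on every device with $\delta\leqslant\delta_*$ and $\alpha\neq0$, the function $\widetilde f(\xx):=R\,\EE[(-1)^Z]$ satisfies
\[
\Bigl\|f-\frac{\widetilde f}{\alpha}\Bigr\|_{L^2(\mu)}\leqslant\frac{L^1[\widehat f]}{\sqrt n}+R\eta+\frac{R\eta}{|\alpha|},
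\]
where the last term is absent if $\delta=0$, and $\alpha\geqslant1-\eta$ if the device is $\varepsilon_0$-local;
\item[(ii)] suppose that $N$ runs are made at~$\xx$ with fresh randomness, and that, conditionally on all earlier runs, each one sees some device with $\delta\leqslant\delta_*$. Put $\widehat\alpha:=\frac1N\sum_j(-1)^{s_j}$. Then, for $\beta\in(0,1)$, with probability at least $1-\beta$, either $\widehat\alpha=0$ or
\[
\Bigl|\frac{R}{N\widehat\alpha}\sum_{j=1}^N(-1)^{Z_j}-f^R_{n,\vartheta}(\xx)\Bigr|
\leqslant R\eta+\frac{R}{|\widehat\alpha|}\Bigl(2\eta+\sqrt{\frac{8\log(2/\beta)}{N}}\Bigr).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
By the Solovay--Kitaev theorem~\cite{DN}, each one-qubit gate is approximated to accuracy $O(\eta/n)$, up to a phase, by a word $\Pg(\theta_0)\Hg\,\Pg(\theta_1)\cdots\Hg\,\Pg(\theta_D)$ with $\theta_i\in\Ang$ and $D=\operatorname{polylog}(n/\eta)$. Since $\Hg^2$ and $(\Hg\,\Pg(\frac\pi2))^3$ are scalars, all words can be padded to a common length. We obtain one layout of size $n\operatorname{polylog}(n/\eta)$ and a measurable choice of angles~$\theta(\xx)$ such that
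\[
|R\,m(\xx)-f^R_{n,\vartheta}(\xx)|\leqslant R\eta,
\qquad\text{where }m(\xx):=\EE_{\theta(\xx)}[(-1)^{o}].
\]
Apply Theorem~\ref{thm:main} with $k=1$. Then $\chi(s)=(-1)^s$ and $(-1)^Z=\chi(s)(-1)^{o(z)}$. By~\eqref{eq:master}, $|\widetilde f-\alpha Rm|$ is at most~$R\eta$, and is zero if $\delta=0$. Together with~\eqref{eq:GJ}, this proves~(i).

For~(ii), the variables $X_j:=\chi(s_j)\bigl((-1)^{o(z_j)}-m(\xx)\bigr)$ lie in $[-2,2]$. The bracket has mean zero under $P_{\theta(\xx)}$. By~\eqref{eq:master}, the conditional mean of~$X_j$ given the earlier runs is therefore at most~$2\eta$ in absolute value, whatever the value of~$\alpha$ in run~$j$. The Azuma--Hoeffding inequality gives $|\frac1N\sum_jX_j|\leqslant2\eta+\sqrt{8\log(2/\beta)/N}$ with probability at least $1-\beta$. Since $\frac1N\sum_jX_j=\frac1N\sum_j(-1)^{Z_j}-\widehat\alpha\,m(\xx)$, the claim follows.
\end{proof}

\begin{remark}[Other architectures]
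Apart from~\eqref{eq:GJ} and the size of the circuit, the proof uses only that the gate positions do not depend on $(\vartheta,\xx)$. It therefore transfers in the same way any noiseless approximation bound for a QNN with fixed gate positions and a Pauli observable, including data re-uploading circuits~\cite{Schuld}.
\end{remark}

\subsection{Why inputs must be digitised}

In most QNNs the angles are affine functions of the input. The next result shows that this is incompatible with efficient whitening of many output bits, so Theorem~\ref{thm:main} has no analogue for such encodings. Here slots may take real angles.

\begin{proposition}\label{prop:analog}
Consider a physical circuit with $J$ slots and angles $\varphi_j=a_jx+b_j$, where $x\in\RR$. The vectors $a,b$ and the map from records to outputs in~$\FF^k$ are jointly random and independent of~$x$, and $\sum_ja_j^2\leqslant W$. Suppose that, without noise, the output is~$\zeta_1$ with probability $\sin^2(x/2)$ and is $\zeta_0\neq\zeta_1$ otherwise. Suppose also that the output law at $x=0$ is white whenever the only noise is one gate~$\Zg$ after one fixed slot. Then $JW\geqslant2^k-1$.
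\end{proposition}

\begin{proof}
Fix the random choices and purify the circuit. The probability of~$\zeta_1$ is $\|\Pi\psi(\varphi)\|^2$, where $\Pi$ is a projection and the unit vector $\psi(\varphi)$ is affine in each~$\E^{\I\varphi_j}$. The case $x=0$ shows that $\Pi\psi(b)=0$ almost surely. A gate~$\Zg$ after slot~$j$ adds $\pi$ to~$\varphi_j$, which changes $\psi(b)$ by $2\I\,\partial_j\psi(b)$. With this noise and $x=0$, the output~$\zeta_1$ thus has probability $4\,\EE\|\Pi\,\partial_j\psi(b)\|^2$. This is at most $1/(2^k-1)$, since a white law gives the same probability to all strings other than~$\zeta_0$. By dominated convergence and the Cauchy--Schwarz inequality,
\[
\frac14=\lim_{x\to0}\frac{\sin^2(x/2)}{x^2}
=\EE\Bigl\|\sum_{j}a_j\,\Pi\,\partial_j\psi(b)\Bigr\|^2
\leqslant W\sum_{j}\EE\|\Pi\,\partial_j\psi(b)\|^2\leqslant\frac{JW}{4(2^k-1)} .\qedhere
\]
\end{proof}

If $|a_j|\leqslant1$ for all~$j$, one may take $W=J$, and then $J\geqslant\sqrt{2^k-1}$.

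\section{Conclusion and outlook}

For Clifford$+\Tg$ circuits, the white-noise hypothesis can be enforced at polynomial cost. One compiled circuit has exactly white output under all angle-independent noise, nearly white output when the angle dependence is bounded away from its maximum, and nearly ideal output under local noise below threshold. For the QNN studied in~\cite{GJM}, rescaling the compiled circuit thus needs no model of the noise beyond a bound on its angle dependence, and costs almost no extra shots below threshold.

Several questions are left open. The factor~$k^3$ and the sequential use of the control register are probably not optimal, and we do not know whether exact whitening is compatible with constant-overhead fault tolerance or with surface codes. Our model lets the noise depend on several angles only through what the environment has stored, so direct angle-dependent crosstalk needs a separate analysis. Finally, Proposition~\ref{prop:leak} may help to prove composable security under coherent leaks in the model of~\cite{KLMO25}.

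\end{document}
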